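\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\def\dif{{\mathord{\rm d}}}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mF{{\mathbb F}}
\def\mP{{\mathbb P}}
\def\mB{{\mathbb B}}
\def\mH{{\mathbb H}}
\def\sF{{\mathscr F}}
\def\sH{{\mathscr H}}
\def\cQ{{\mathcal Q}}
\def\cW{{\mathcal W}}
\def\cE{{\mathcal E}}
\def\cJ{{\mathcal J}}
\def\cU{{\mathcal U}}
\def\bb{{\mathbf b}}
\def\bs{{\boldsymbol\sigma}}
\def\bff{{\mathbf f}}
\def\bp{{\mathbf p}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\title{\bf Sobolev feedbacks for FBSDEs with nonlinear domination-monotonicity
conditions and linear-convex control with random input constraints}
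\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fully coupled forward-backward stochastic differential equations
(FBSDEs) in a Brownian filtration, with random Lipschitz coefficients that
satisfy nonlinear domination-monotonicity conditions. The diffusion may be
degenerate and may depend on $Z$. In every dimension we construct one random
field $\zeta$, locally $H^1$ in space, such that $Z_t=\zeta(t,X_t)$ for all
initial conditions, and we show that the decoupling field solves the associated
backward SPDE. We then consider linear systems with bounded random matrices,
control-dependent noise, convex state costs with Lipschitz gradients, uniformly
convex control costs and random convex input constraints. Their fully nonlinear
stochastic Hamilton-Jacobi-Bellman equation has a unique convex $C^{1,1}$
solution. Its minimizer is an $H^1_{\rm loc}$ feedback that represents the
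optimal control from every initial state, and the closed loop is unique among
regular flows. The regularity is sharp. Even in a linear-quadratic problem whose
only random datum is the constraint, the feedback need not belong to
$W^{1,p}_{\rm loc}$ for any $p>2$, and in dimension at least three it need not
be locally bounded.
\end{abstract}

\section{Introduction}

In all that follows, $W=(W_1,\dots,W_d)^\top$ is a Brownian motion on a complete
probability space $(\Omega,\sF,\mP)$, $\mF=\{\sF_t\}$ is its augmented natural
filtration, and $T>0$ is fixed. We are concerned with the FBSDE
\begin{equation}\label{fb}
\begin{cases}
\dif X_s=b(s,\Theta_s)\dif s+\sum_{j=1}^d\sigma_j(s,\Theta_s)\dif W_j(s),\\
\dif Y_s=f(s,\Theta_s)\dif s+\sum_{j=1}^d Z_{j,s}\dif W_j(s),\qquad s\in[t,T],\\
X_t=\xi,\qquad Y_T=\Phi(X_T),
\end{cases}
\end{equation}
where $\Theta=(X,Y,Z)$ takes values in $\mR^{n+n+nd}$ and all coefficients are
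random. Solvability on arbitrary horizons under monotonicity goes back to Hu and
Peng \cite{HP} and Peng and Wu \cite{PW}. Yu \cite{Yu} introduced
domination-monotonicity conditions. Liu, Niu, Wang and Yu \cite{LNWY} gave a
nonlinear version of them, which Wu \cite{Wu} extended to two mean-field systems
coupled at both endpoints.

The nonlinear conditions are designed for the controlled system
\begin{equation}\label{state}
\dif X_s=(AX_s+Bu_s+\rho)\dif s+\sum_{j=1}^d(C_jX_s+D_ju_s+\kappa_j)\dif W_j(s),
\qquad X_t=\xi,
\end{equation}
and for the following two problems, stated for now without mean-field terms and
initial controls.

\medskip\noindent
{\bf Problem (LC).} For convex $g,q$ and uniformly convex $\ell$, minimize over
$u\in L^2_\mF(\mR^k)$
\[
\cJ(t,\xi;u)=\mE\Big[g(X_T)+\int_t^T\big(q(s,X_s)+\ell(s,u_s)\big)\dif s\,
\Big|\,\sF_t\Big].
\]

\noindent
{\bf Problem (LQ-IC).} Do the same for quadratic costs, subject to
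$u_s(\omega)\in U(\omega,s)$, where $U(\omega,s)$ is closed and convex.

\medskip
In \cite{LNWY,Wu} the optimal control is expressed as an explicit function of
$(Y,Z)$. This is an open-loop answer, because $Z$ has to be computed again for
each initial state. A controller needs a function of the current state. The
process $Y$ is a Lipschitz random function of $X$, but when $D\ne0$ one needs a
corresponding statement for $Z$, together with an equation that determines the
function. This paper provides both.

Let us recall what is known. Without constraints, the linear-quadratic problem
with random coefficients leads to the stochastic Riccati equation of Bismut
\cite{Bi}, solved in general by Tang \cite{Ta}. Hu and Zhou \cite{HZ} treated
cone constraints by means of two extended Riccati equations. Their method needs
a scalar state and a homogeneous problem. For deterministic coefficients, Guo,
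Hu and Zhang \cite{GHZ} obtained Lipschitz feedbacks with nonsmooth control
costs and additive noise, and Li and Yu \cite{LY} obtained classical solutions
of the Hamilton-Jacobi-Bellman (HJB) equation for smooth linear-convex problems.
See also \cite{Int} for interval constraints.

With a vector state and random constraints, the Riccati equation has to be
replaced by the stochastic HJB equation of Peng \cite{Pe}. Peng solved it in
Sobolev spaces for uncontrolled, nondegenerate diffusion. For controlled
diffusion, Qiu developed weak solutions involving a random measure \cite{Q1} and
viscosity solutions \cite{Q2}. On the FBSDE side, the backward SPDE for the
decoupling field is studied in \cite{MYZ} for $\sigma$ independent of $z$, and
Lipschitz decoupling fields are studied in \cite{FI,MWZZ}. For linear degenerate
backward SPDEs with smooth coefficients, it is known that the combination of
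unknowns corresponding to $Z$ is more regular than its separate terms
\cite{DTZ}. To our knowledge, no such result was available for nonsmooth, fully
coupled equations.

Our results require no ellipticity, no smallness, and no regularity in
$(\omega,t)$ beyond measurability.
\begin{enumerate}
\item Under Lipschitz and nonlinear domination-monotonicity conditions, there is
a field $\zeta$ such that every solution of \eqref{fb} satisfies
$Z_s=\zeta(s,X_s)$ and
\begin{equation}\label{morrey}
\mE\int_t^T\frac1{r^n}\int_{|x-X_s|<r}
\Big(|\nabla\zeta(s,x)|^2+\frac{|\zeta(s,x)-Z_s|^2}{r^2}\Big)\dif x\,\dif s\le C
\quad\text{for all }r>0.
\end{equation}
The decoupling field solves the backward SPDE, and the decoupled forward
equation has a unique regular flow (Theorem \ref{main}).
\item For Problems (LC) and (LQ-IC), with bounded matrices and Lipschitz
$\nabla g,\nabla q$, the stochastic HJB equation has exactly one convex
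$C^{1,1}$ solution. Its minimizer is an $H^1_{\rm loc}$ feedback that represents
the optimal control from every initial pair (Theorem \ref{hjb} and Corollary
\ref{lq}). Once three deterministic mean functions are frozen, this also covers
the control problems of \cite{Wu} (Corollary \ref{mf}).
\item The exponent $2$ cannot be raised. For $n\ge3$, Problem (LQ-IC) may have
no locally bounded optimal feedback, and hence no continuous one (Theorem
\ref{sharp}).
\end{enumerate}
For $n\ge2$ we do not claim pathwise uniqueness among all solutions of the
closed-loop equation from a single point. We prove uniqueness among regular
flows, and for each initial pair we give a necessary and sufficient condition
that selects the optimal solution.

The proof of \eqref{morrey} is a volume argument. Along a trajectory, the
Jacobian of $x\mapsto X^{t,x}$, multiplied by a suitable weight, is a
submartingale whose growth controls the derivative of $Z$ in $x$. We prove that
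$x\mapsto X^{t,x}_s$ is injective outside a null set, although it is only known
to be $H^1_{\rm loc}$. The integral of the weighted Jacobian is then bounded by
the integral of the weight. Restarting the flow at the points of a fine
partition gives a bound that does not depend on the partition.

Section 3 states the results on FBSDEs, Sections 4 and 5 treat the two control
problems, and the Appendix contains the proofs for Section 3.

\section{Notations}

We write $|\cdot|$ and $\la\cdot,\cdot\ra$ for the Euclidean norm and inner
product, also for matrices. The ball of radius $r$ about $x$ is $\mB_r(x)$, with
$\mB_r=\mB_r(0)$, and $\mE_t=\mE[\,\cdot\,|\sF_t]$. Sums over $j$ run from $1$
to $d$. The gradient of a vector-valued map is its Jacobian matrix. The
\emph{drift} of an It\^o process is the density of its finite variation part.
\begin{itemize}
\item[1)] $L^2_{\sF_t}$ and $L^2_\mF$ are the spaces of square integrable
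$\sF_t$-measurable variables and progressive processes. A solution of
\eqref{fb} is an adapted triple with
\[
\|\Theta\|^2:=\mE\Big[\sup_s|X_s|^2+\sup_s|Y_s|^2+\int_t^T|Z_s|^2\dif s\Big]<\infty .
\]
\item[2)] A \emph{field} is a function of $(\omega,s,x)$ that is measurable for
the product of the progressive and Borel $\sigma$-fields.
\item[3)] $\sH^1$ is the set of fields $w$ with
$\int_0^T\|w(s,\cdot)\|^2_{H^1(\mB_R)}\dif s<\infty$ a.s. for every $R$.
\end{itemize}
The letters $c,C$ denote positive constants that depend only on $T$, the
dimensions and the constants in the assumptions. We write ``ucp'' for uniform
convergence in probability. Recall that a ucp limit of continuous local
martingales (or local supermartingales) starting at zero is again one.

We use three classical facts, see \cite{BL,EG,CD}. First, a Lipschitz map from
$\mR^n$ to a separable Hilbert space is a.e. differentiable, and its derivative
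is its weak derivative. Second, an $H^1_{\rm loc}$ function agrees, together
with its gradient, with a $C^1$ function outside a set of arbitrarily small
measure. Third, for $w\in H^1_{\rm loc}$ and $y,y'\in\mB_R$ outside a null set,
\begin{equation}\label{max}
|w(y)-w(y')|\le|y-y'|\big(M_Rw(y)+M_Rw(y')\big),\qquad
\|M_Rw\|_{L^2(\mB_R)}\le C\|\nabla w\|_{L^2(\mB_{3R})},
\end{equation}
where $M_Rw$ is a multiple of the local maximal function of $|\nabla w|$.

\section{Feedback representation for FBSDEs}

\subsection{Assumptions}

Put $\Gamma=(f,b,\sigma)$ and $\theta=(x,y,z)$.

\medskip\noindent{\bf Assumption 1.}
\begin{itemize}
\item[(i)] $\Gamma$ is progressive and $\Phi$ is $\sF_T$-measurable. They are
$L$-Lipschitz in $\theta$ and $x$ respectively, $\Gamma(\cdot,0)\in L^2_\mF$ and
$\Phi(0)\in L^2_{\sF_T}$.
\item[(ii)] $\la\Phi(x)-\Phi(x'),x-x'\ra\ge0$, and for some $\mu>0$
\begin{equation}\label{dm}
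\la\Gamma(s,\theta)-\Gamma(s,\theta'),\theta-\theta'\ra
\le-\mu\,|(b,\sigma)(s,x,y,z)-(b,\sigma)(s,x,y',z')|^2 .
\end{equation}
\end{itemize}

Condition \eqref{dm} is nonlinear domination-monotonicity with the adjoint
function eliminated. Indeed, suppose that the increment of $(b,\sigma)$ in
$(y,z)$ is at most $L_2|\hat h|$, where $\hat h$ is the increment of an adjoint
function, and that the left side of \eqref{dm} is at most $-L_3|\hat h|^2$. Then
\eqref{dm} holds with $\mu=L_3/L_2^2$. Assumption 1 is in force throughout this
section.

\subsection{Prior estimates}

A hat denotes the difference of a quantity along two solutions. The first lemma
is standard.

\begin{lem}\label{wp}
For $t\in[0,T]$ and $\xi\in L^2_{\sF_t}$, equation \eqref{fb} has a unique
solution $\Theta^{t,\xi}$. There is a constant $\Lambda\ge1$ such that any two
solutions on $[t,T]$ satisfy
\begin{equation}\label{stab}
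\mE_t\Big[\sup_s|\hat X_s|^2+\sup_s|\hat Y_s|^2+\int_t^T|\hat Z_s|^2\dif s\Big]
\le\Lambda^2|\hat X_t|^2
\end{equation}
and, on $[t,T]$,
\begin{equation}\label{var}
\begin{gathered}
|\hat Y|\le\Lambda|\hat X|,\qquad\la\hat X,\hat Y\ra\ge0,\qquad
|\hat\Gamma|\le C(|\hat X|+|\hat Z|),\\
\la\hat\sigma,\hat Z\ra\le-\tfrac\mu2|\hat\sigma|^2+C|\hat X|(|\hat X|+|\hat Z|).
\end{gathered}
\end{equation}
There is a field $v$, monotone and $\Lambda$-Lipschitz in $x$ and
right-continuous in probability in time, such that $Y_s=v(s,X_s)$ a.s. for every
solution and every $s$.
\end{lem}

Fix $t<T$. The map $x\mapsto(\Theta^{t,x},\Gamma(\cdot,\Theta^{t,x}))$ is
Lipschitz into $L^2(\Omega\times[t,T])$. We call its points of differentiability
\emph{regular}, and denote the derivatives by
$\partial X,\partial Y,\partial Z,\partial b,\partial\sigma,\partial f$. By
\eqref{fb} and Doob's inequality, the difference quotients at a regular point
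also converge in the norm $\|\cdot\|$. We use versions of all these processes
that are jointly measurable in $(\omega,s,x)$.

Let $\mathcal K$ be the set of matrices $P$ with $|Pe|\le\Lambda|e|$ and
$\la Pe,e\ra\ge0$ for all $e$. With $\epsilon_0=\mu/(4\Lambda^2)$, put
\begin{gather*}
\cQ(x,y)=\la x,y\ra+\tfrac\mu2|x|^2-\epsilon_0|y|^2,\\
S(P)=\tfrac12(P+P^\top)+\tfrac\mu2I-\epsilon_0P^\top P,\qquad
\chi(P)=\tr S(P)^{-1}.
\end{gather*}
Then $\la S(P)e,e\ra=\cQ(e,Pe)$, and $\frac\mu4I\le S(P)\le CI$ on $\mathcal K$.
In particular $\chi$ is bounded on $\mathcal K$.

\begin{lem}\label{jac}
Let $x$ be regular. Almost surely $J_s:=\det\partial X_s>0$ for all
$s\in[t,T]$, and $P_s:=\partial Y_s(\partial X_s)^{-1}$ is a continuous process
in $\mathcal K$. There is a constant $\lambda>0$ such that
$\log J_s+\lambda\chi(P_s)+Cs$ is a submartingale and
\begin{equation}\label{gain}
\mE_t\big[\log J_s+\lambda\chi(P_s)\big]-\lambda\chi(P_t)
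\ge c\,\mE_t\int_t^s|\partial Z|^2\dif s'-C(s-t).
\end{equation}
\end{lem}

The next lemma says that the flow does not overlap itself. It is not asserted to
be onto.

\begin{lem}\label{inj}
Fix $t<s\le T$. Almost surely there is a Borel set $O^t_s\subset\mR^n$ such that
\begin{equation}\label{area}
\int_{\mR^n}w(X^{t,x}_s)J^{t,x}_s\,\dif x=\int_{O^t_s}w(y)\,\dif y
\qquad\text{for all Borel }w\ge0 .
\end{equation}
If $w$ and $x\mapsto w(X^{t,x}_s)$ are both in $H^1_{\rm loc}$, the chain rule
holds a.e. In particular, $P^{t,x}_s=\nabla v(s,X^{t,x}_s)$ for a.e.
$(\omega,x)$.
\end{lem}

Given a solution $\bar\Theta$ on $[t_0,T]$ and $r>0$, define
\[
\mathsf q(s,x)=r^2+\cQ\big(x-\bar X_s,v(s,x)-\bar Y_s\big),\qquad
\cW(s,x)=r^n\,\mathsf q(s,x)^{-n}\,e^{\lambda\chi(\nabla v(s,x))}.
\]
Since $\mathsf q$ is comparable to $r^2+|x-\bar X_s|^2$, we have
$\int\cW(s,x)\dif x\le C$.

\begin{lem}\label{mono}
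There is a constant $C_*$ such that $\cE(s):=e^{C_*s}\,\mE\int\cW(s,x)\dif x$
satisfies, for $t_0\le t<s\le T$,
\begin{multline}\label{tele}
c\,\mE\int_{\mR^n}\cW(t,x)\int_t^s\Big(|\partial Z^{t,x}|^2
+\frac{|Z^{t,x}-\bar Z|^2}{\mathsf q(t,x)}\Big)\dif s'\,\dif x\\
+\mE\int_{\mR^n\setminus O^t_s}\cW(s,y)\,\dif y\le\cE(s)-\cE(t).
\end{multline}
The constants do not depend on $\bar\Theta$ or $r$.
\end{lem}

\subsection{The main theorem}

\begin{defn}
A jointly measurable family $(\tilde X^x)_{x\in\mR^n}$ of continuous adapted
processes on $[t,T]$ is a \emph{regular flow} of an SDE if, for a.e. $x$, it
solves the SDE with $\tilde X^x_t=x$, and if there is a measurable
$\varrho(\omega,x)>0$ such that, for a.e. $(\omega,s)$,
\[
\int w(\tilde X^x_s)\varrho(x)\,\dif x\le\int w(y)\,\dif y
\qquad\text{for all Borel }w\ge0 .
\]
\end{defn}

This notion is unchanged if the coefficients of the SDE are modified on a null
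set of $(\omega,s,x)$.

\begin{thm}\label{main}
Under Assumption 1 there is a field $\zeta\in\sH^1$ with the following
properties. Write $(\bff,\bb,\bs)(s,x)=\Gamma(s,x,v(s,x),\zeta(s,x))$.
\begin{itemize}
\item[(i)] For every $t$ and every $\xi\in L^2_{\sF_t}$, the solution of
\eqref{fb} satisfies \eqref{morrey}, and $Z_s=\zeta(s,X_s)$ for a.e.
$(\omega,s)$. Any other field that represents $Z$ in this way equals $\zeta$ for
a.e. $(\omega,s,x)$.
\item[(ii)] The field $v$ has a version that is continuous in $(s,x)$. With
$\psi_j:=\zeta_j-\nabla v\,\bs_j$, it solves, in the sense of distributions,
\begin{equation}\label{bspde}
\dif v=(\bff-\nabla v\,\bb-\mathcal A)\,\dif s+\sum_j\psi_j\,\dif W_j,\qquad
v(T,\cdot)=\Phi .
\end{equation}
Here $\mathcal A=\sum_j\big(\frac12\nabla^2v[\bs_j,\bs_j]+\nabla\psi_j\,\bs_j\big)$
is defined on $\varphi\in C_c^\infty(\mR^n)$ by
\[
\la\mathcal A,\varphi\ra=-\sum_j\int\Big(\tfrac12\nabla v\,
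\dv(\varphi\bs_j\bs_j^\top)+\psi_j\dv(\varphi\bs_j)\Big)\dif x .
\]
\item[(iii)] For every $t<T$, $(X^{t,x})_x$ is a regular flow of
$\dif X=\bb(s,X)\dif s+\sum_j\bs_j(s,X)\dif W_j$, and every regular flow agrees
with it for a.e. $x$.
\end{itemize}
\end{thm}

The theorem applies to any square integrable solution of a mean-field FBSDE
whose coefficients satisfy Assumption 1 after the expectations are frozen. An
initial coupling does not matter, because (i) holds for every initial state.

\section{Application to stochastic linear-convex problems}

\subsection{Convex criterion functional}

\noindent{\bf Assumption 2.} The matrices $A,B,C_j,D_j$ are bounded and
progressive, and $\rho,\kappa_j\in L^2_\mF$.

\medskip\noindent{\bf Assumption 3.}
\begin{itemize}
\item[1)] $g$ is $\sF_T$-measurable and $q$ is a field. Both are convex in $x$,
with $L$-Lipschitz gradients. Moreover $g(0)$ and $q(\cdot,0)$ are integrable,
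and $\nabla g(0)$ and $\nabla q(\cdot,0)$ are square integrable.
\item[2)] $\ell$ is a field with values in $(-\infty,\infty]$, proper and lower
semicontinuous in $u$, and $\ell-\frac\delta2|u|^2$ is convex for some
$\delta>0$. The minimizer of $\ell(s,\cdot)$ belongs to $L^2_\mF$, and the
minimum is integrable on $\Omega\times[0,T]$.
\end{itemize}

Constraints are encoded by the value $+\infty$. Let $h(s,p)$ be the minimizer of
$\ell(s,u)+\la p,u\ra$. For $u=h(s,p)$ and every $u'$,
\begin{equation}\label{sub}
\ell(s,u')\ge\ell(s,u)-\la p,u'-u\ra+\tfrac\delta2|u'-u|^2 .
\end{equation}
Hence $\la\hat h,\hat p\ra\le-\delta|\hat h|^2$, and $h$ is Lipschitz in $p$.
Write $b^u=Ax+Bu+\rho$ and $\sigma^u_j=C_jx+D_ju+\kappa_j$. The Hamiltonian
system is \eqref{fb} with
\begin{gather*}
(b,\sigma)=(b^u,\sigma^u),\qquad u=h(s,p),\qquad p=B^\top y+\sum_jD_j^\top z_j,\\
f=-\Big(\nabla q+A^\top y+\sum_jC_j^\top z_j\Big),\qquad\Phi=\nabla g .
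\end{gather*}
It satisfies Assumption 1, since
$\la\hat\Gamma,\hat\theta\ra\le-\delta|\hat h|^2$. Let $u^{t,\xi}$ be the control
given by its solution. It\^o's formula for $\la Y,X'-X\ra$, convexity and
\eqref{sub} give, for every $(\xi',u')$,
\[
\cJ(t,\xi';u')\ge\cJ(t,\xi;u^{t,\xi})+\la v(t,\xi),\xi'-\xi\ra
+\frac\delta2\,\mE_t\int_t^T|u'-u^{t,\xi}|^2\dif s .
\]
So $u^{t,\xi}$ is the unique optimal control. The value
$V(t,x)=\cJ(t,x;u^{t,x})$ is convex with $\nabla V=v$, and
$V(t,\xi)=\cJ(t,\xi;u^{t,\xi})$. Along an optimal pair,
\begin{equation}\label{mart}
V(s,X_s)+\int_t^s\big(q(s',X)+\ell(s',u)\big)\dif s'
\end{equation}
is a martingale. Apply this to $X^{0,0}$ and integrate $v$ along the segment from
$X_s^{0,0}$ to $x$. By Theorem \ref{main}(ii), we obtain a version of $V$ that is
continuous in $(s,x)$ and satisfies
\begin{equation}\label{growth}
0\le\nabla^2V\le KI,\qquad |V(s,x)|\le N_s+K|x|^2
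\end{equation}
for a constant $K$ and a nonnegative martingale $N$.

\subsection{Stochastic HJB equation}

For a pair of fields $(V,\Psi)$ put
\[
\mH(s,x,u)=q(s,x)+\ell(s,u)+\la\nabla V,b^u\ra
+\sum_j\Big(\tfrac12\la\nabla^2V\sigma^u_j,\sigma^u_j\ra
+\la\nabla\Psi_j,\sigma^u_j\ra\Big).
\]
The stochastic HJB equation is
\begin{equation}\label{shjb}
\dif V(s,x)=-\min_u\mH(s,x,u)\,\dif s+\sum_j\Psi_j(s,x)\,\dif W_j(s),\qquad
V(T,\cdot)=g .
\end{equation}

\begin{defn}
A \emph{convex $C^{1,1}$ solution} of \eqref{shjb} is a pair $(V,\Psi)$ such that
$V$ is continuous in $(s,x)$ and satisfies \eqref{growth} for some $K$ and $N$,
$\Psi\in\sH^1$, and \eqref{shjb} holds after integration against every
$\varphi\in C_c^\infty(\mR^n)$.
\end{defn}

For such a pair, $\mH-\ell$ is a convex quadratic function of $u$. Comparison
with $u=h(s,0)$ shows that, a.s., the unique minimizer of $\mH$ is in $L^2$ and
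the minimum is in $L^1$ on each $[0,T]\times\mB_R$. Thus all the terms of
\eqref{shjb} are functions.

\begin{thm}\label{hjb}
Let Assumptions 2 and 3 hold, and put
\[
\bp=B^\top v+\sum_jD_j^\top\zeta_j,\qquad\phi(s,x)=h(s,\bp(s,x)).
\]
\begin{itemize}
\item[(i)] Equation \eqref{shjb} has a unique convex $C^{1,1}$ solution, and its
first component is the value $V$. The minimizer of $\mH$ equals $\phi$ a.e., and
$\phi\in\sH^1$.
\item[(ii)] For every initial pair, the optimal control is $u_s=\phi(s,X_s)$.
For each $t<T$, the optimal trajectories form the unique regular flow of the
closed-loop equation.
\item[(iii)] Let $u\in L^2_\mF$ have state $X$ from $(t,\xi)$, and suppose that
$u_s=\phi(s,X_s)$ a.e. Then $u$ is optimal if and only if
\begin{equation}\label{crit}
\int_t^T\frac1{r^n}\int_{\mB_r(X_s)}|\bp(s,x)-\bp(s,X_s)|^2\dif x\,\dif s\to0
\quad\text{in probability as }r\to0 .
\end{equation}
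If $n=1$, condition \eqref{crit} always holds.
\end{itemize}
\end{thm}

\begin{proof}
Part (ii), the inclusion $\phi\in\sH^1$ and the necessity of \eqref{crit} follow
from Theorem \ref{main}. For $n=1$, the integrand in $s$ in \eqref{crit} is at
most $2r\|\nabla\bp(s,\cdot)\|^2_{L^2(\mB_r(X_s))}$, because $\zeta$ is
constructed as a limit of ball averages and so is the continuous representative.
This gives the last assertion. The remaining assertions are proved in four
stages.

\medskip\noindent{\bf Stage 1: the equation up to a function of time.}
Test \eqref{bspde} with divergence-free vector fields. Since $v=\nabla V$, the
martingale part must vanish, so each $\psi_j$ is a gradient. Fix an even smooth
probability density $\vartheta$ supported in $\mB_1$, and write
$\psi_j=\nabla\tilde\Psi_j$ with $\int\tilde\Psi_j\vartheta\,\dif x=0$. By
Poincar\'e's inequality, $\tilde\Psi\in\sH^1$.

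Form $\mH$ from $(V,\tilde\Psi)$. Since $\zeta_j=\nabla^2V\bs_j+\psi_j$, the
gradient of $\mH-\ell$ at $u=\phi$ is $\bp$. Hence $\phi$ minimizes $\mH$. By
\eqref{sub}, the excess $\mathcal R(s,x,u)=\mH(s,x,u)-\min\mH(s,x,\cdot)$
satisfies
\begin{equation}\label{excess}
0\le\mathcal R(s,x,h(s,p))\le C|p-\bp(s,x)|^2 .
\end{equation}

We compute the distributional gradient of $\min\mH$. The function
$m(p)=\min_u\{\ell+\la p,u\ra\}$ has Lipschitz gradient $h$, and
$\ell(\phi)=m(\bp)-\la\bp,\phi\ra$. Therefore
$\nabla[\ell(\phi)]=-(\nabla\phi)^\top\bp$. Next,
\[
\nabla\sum_j\Big(\tfrac12\la\nabla^2V\bs_j,\bs_j\ra+\la\psi_j,\bs_j\ra\Big)
=\mathcal A+\sum_j(\nabla\bs_j)^\top(\nabla^2V\bs_j+\psi_j).
\]
Indeed, for smooth $\bs_j$ this is Leibniz's rule combined with the symmetry of
$\nabla^3V$ and $\nabla\psi_j$. For fixed $\nabla^2V\in L^\infty$ and
$\psi_j\in L^2_{\rm loc}$, both sides are distributions that depend continuously
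on $\bs_j\in H^1_{\rm loc}$. Finally,
\[
(\nabla\bb)^\top v+\sum_j(\nabla\bs_j)^\top\zeta_j
=A^\top v+\sum_jC_j^\top\zeta_j+(\nabla\phi)^\top\bp .
\]
These identities give $\nabla\min\mH=-\bff+\nabla v\,\bb+\mathcal A$. So
\eqref{bspde} is the gradient of \eqref{shjb}. Put
\[
\gamma_s=\int\Big(V(s,x)-V(0,x)+\int_0^s\min_u\mH(s',x,u)\,\dif s'\Big)
\vartheta(x)\,\dif x .
\]
Every test function with zero integral is a divergence. It follows that
$(V-\gamma,\tilde\Psi)$ satisfies the differential equation in \eqref{shjb}.

\medskip\noindent{\bf Stage 2: existence and sufficiency of \eqref{crit}.}
Let $(V',\Psi')$ be either $(V-\gamma,\tilde\Psi)$ or a convex $C^{1,1}$
solution, and let $\mathcal R'$ be its excess. Let $u\in L^2_\mF$ have state $X$
and satisfy $\int_t^T\ell(s,u_s)\dif s<\infty$ a.s. The state from $\xi+y$ under
the same control is $X^y_s=X_s+F_sy$, where $F$ is the invertible fundamental
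matrix of \eqref{state}. Let
$\vartheta_\varepsilon=\varepsilon^{-n}\vartheta(\cdot/\varepsilon)$.

The function $\int V'(s,x+Fy)\vartheta_\varepsilon(y)\dif y$ is the integral of
$V'$ against a test function that depends smoothly on
$(x,F)\in\mR^n\times GL(n)$. It is therefore a smooth It\^o field, and the
It\^o-Wentzell formula shows that
\begin{multline}\label{iw}
\int\Big[V'(s,X^y_s)-V'(t,X^y_t)\\
+\int_t^s\big(q(s',X^y)+\ell(s',u)-\mathcal R'(s',X^y,u)\big)\dif s'\Big]
\vartheta_\varepsilon(y)\,\dif y
\end{multline}
is a continuous local martingale.

Take $V'=V-\gamma$ and let $u=\phi(\cdot,X)$ satisfy \eqref{crit}. Then
$\bp(\cdot,X)\in L^2(t,T)$ a.s., so $\int\ell(s,u_s)\dif s$ is finite. On the
event $\{\sup_s(|F_s|+|F_s^{-1}|)\le M\}$, estimate \eqref{excess} bounds the
term containing $\mathcal R'$ by $C_M$ times the quantity in \eqref{crit} with
$r=M\varepsilon$. Letting $\varepsilon\to0$, we find that the process
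\eqref{mart} minus $\gamma_s-\gamma_t$ is a local martingale.

For the optimal pair from $(0,0)$, \eqref{mart} is itself a martingale. Hence
$\gamma$ is a continuous local martingale,
$\gamma=\sum_j\int\gamma'_j\dif W_j$, and $(V,\tilde\Psi+\gamma')$ solves
\eqref{shjb}. For any $u$ as in (iii) that satisfies \eqref{crit}, the process
\eqref{mart} is now a local martingale bounded below by a process of class (D).
It is thus a supermartingale, so $\cJ(t,\xi;u)\le V(t,\xi)$ and $u$ is optimal.

\medskip\noindent{\bf Stage 3: every solution satisfies $V'\le V$.}
Let $(V',\Psi')$ be a convex $C^{1,1}$ solution, and let $(X,Y,Z,u)$ be optimal
from $(t,x_0)$. Since $\mathcal R'\ge0$, \eqref{iw} and \eqref{growth} give
\[
\int V'(t,x_0+y)\vartheta_\varepsilon(y)\dif y
\le\int\cJ(t,x_0+y;u)\vartheta_\varepsilon(y)\dif y .
\]
Letting $\varepsilon\to0$ yields $V'(t,x_0)\le V(t,x_0)$.

\medskip\noindent{\bf Stage 4: every solution satisfies $V'\ge V$.}
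We average over linear perturbations, as in Jensen's lemma for viscosity
solutions \cite{Je}. Let $\phi'$ minimize the Hamiltonian of $(V',\Psi')$. For a
smooth It\^o field with $\dif w=w_0\dif s+\sum_jw_j\dif W_j$, put
\[
\mathcal Lw=w_0+\la\nabla w,b^{\phi'}\ra
+\sum_j\Big(\tfrac12\la\nabla^2w\,\sigma_j^{\phi'},\sigma_j^{\phi'}\ra
+\la\nabla w_j,\sigma_j^{\phi'}\ra\Big).
\]
Let $V'_\eta=V'*\vartheta_\eta$. By \eqref{shjb},
$\mathcal LV'_\eta=-q-\ell(\phi')+e_\eta$, where $e_\eta\to0$ in
$L^1([0,T]\times\mB_R)$ a.s. as $\eta\to0$, for every $R$.

Write $\check x=x-X_s$ and $\check u=\phi'(s,x)-u_s$, and let $p_s$ be the
argument of $h$ along the optimal solution. For a constant $C_0>0$ and
$|y|\le\varepsilon$,
\begin{gather*}
\mathcal L\la Y_s,\check x\ra=-\la\nabla q(s,X_s),\check x\ra+\la p_s,\check u\ra,\\
\mathcal L|\check x|^2\le C_0(|\check x|^2+|\check u|^2),\qquad
|\mathcal L\la y,\check x\ra|\le C\varepsilon(|\check x|+|\check u|).
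\end{gather*}
Set $\beta(s)=\frac\delta{4C_0}e^{-(C_0+1)s}$ and
\[
w^y(s,x)=V'_\eta(s,x)-\la Y_s+y,\check x\ra+\beta(s)|\check x|^2 .
\]
The convexity of $q$, \eqref{sub} and Young's inequality give
\begin{equation}\label{Lw}
\mathcal Lw^y(s,x)\le-q(s,X_s)-\ell(s,u_s)+C\varepsilon^2+e_\eta(s,x).
\end{equation}

The function $w^y(s,\cdot)$ is uniformly convex. Its minimizer $x_s(y)$ stays in
a random ball $\mB_R$, uniformly in $s$, $|y|\le\varepsilon$ and $\eta\le1$. On
smooth uniformly convex functions, the functional $w\mapsto\min w$ has first and
second derivatives in the direction $\omega_1$ equal to
\[
\omega_1\qquad\text{and}\qquad
-\la(\nabla^2w)^{-1}\nabla\omega_1,\nabla\omega_1\ra,
\]
evaluated at the minimizer. After stopping, apply It\^o's formula in a Sobolev
space of high order on a large ball \cite{DZ}. The drift of
$m_s(y)=\min_xw^y(s,x)$ is then
\[
\Big(w^y_0-\frac12\sum_j\la(\nabla^2w^y)^{-1}\nabla w^y_j,\nabla w^y_j\ra\Big)
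(s,x_s(y))\le\mathcal Lw^y(s,x_s(y)),
\]
where we completed the square and used $\nabla w^y=0$ at the minimizer.

The inverse of $y\mapsto x_s(y)$ is
$x\mapsto\nabla V'_\eta-Y_s+2\beta\check x$, which is Lipschitz uniformly in
$\eta$. Thus $x_s(y)$ avoids any given null set for a.e. $y$, and
\[
\int_{\mB_\varepsilon}|e_\eta(s,x_s(y))|\,\dif y
\le C_K\int_{\mB_R}|e_\eta(s,x)|\,\dif x .
\]
Average over $y\in\mB_\varepsilon$, use \eqref{Lw}, and let $\eta\to0$, noting
that $|V'_\eta-V'|\le K\eta^2$. Let $\bar m_s$ be the averaged minimum formed
with $V'$ itself. We find that
\[
\bar m_s+\int_t^s\big(q(s',X)+\ell(s',u)-C\varepsilon^2\big)\dif s'
\]
is a local supermartingale. It is of class (D), because convexity and
\eqref{growth} give $|\nabla V'(s,x)|^2\le C_K(N_s+|x|^2)$. Moreover
$\bar m_t\le V'(t,x_0)$, and $\bar m_T\ge g(X_T)-C\varepsilon^2$ because
$Y_T=\nabla g(X_T)$. Hence $V'(t,x_0)\ge V(t,x_0)-C\varepsilon^2$.

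We conclude that $V'=V$. Uniqueness of the semimartingale decomposition then
determines $\Psi'$ a.e.
\end{proof}

\subsection{Mean-field terms and initial controls}

Add $\bar A\,\mE[X_s]+\bar B\,\mE[u_s]$ to the drift in \eqref{state}, with
bounded deterministic $\bar A,\bar B$. Let $X_0=H\xi+x_0$, where now
$\xi\in\mR^m$ is an initial control. Add to the cost a proper, lower
semicontinuous, uniformly convex term $\ell_0(\xi)$. Stacking the two states and
the two pairs of controls puts both quadruple control problems of \cite{Wu} in
this form. No smallness is required of $\bar A$, $\bar B$ or the terminal
coupling.

\begin{cor}\label{mf}
Under Assumptions 2 and 3, this problem has a unique optimal control
$(\xi^*,u^*)$. Let $X^*$ be its state and $(Y,Z)$ its adjoint process. Let
$\tilde V$ and $\tilde\phi\in\sH^1$ be given by Theorem \ref{hjb} for the data
\[
\tilde\rho=\rho+\bar A\,\mE[X^*]+\bar B\,\mE[u^*],\quad
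\tilde q=q+\la\bar A^\top\mE[Y],x\ra,\quad
\tilde\ell=\ell+\la\bar B^\top\mE[Y],u\ra .
\]
Then $u^*_s=\tilde\phi(s,X^*_s)$ a.e., and $\xi^*$ minimizes
$\ell_0(\xi)+\tilde V(0,H\xi+x_0)$.
\end{cor}

\begin{proof}
The cost is proper, lower semicontinuous and uniformly convex on
$\mR^m\times L^2_\mF$, so it has a unique minimizer. The adjoint process solves
the linear mean-field BSDE with drift $f(s,X^*,Y,Z)-\bar A^\top\mE[Y]$ and
terminal value $\nabla g(X_T^*)$. By It\^o's formula, the part of the cost that
involves $g$ and $q$ has gradient $(H^\top Y_0,p)$, where
$p=B^\top Y+\bar B^\top\mE[Y]+\sum_jD_j^\top Z_j$.

The first order conditions are $-H^\top Y_0\in\partial\ell_0(\xi^*)$ and
$u^*=h(\cdot,p)$. Hence $(X^*,Y,Z)$ solves the Hamiltonian system for the new
data, which satisfy Assumptions 2 and 3. In particular
$Y_0=\nabla\tilde V(0,X^*_0)$. Both assertions follow.
\end{proof}

\section{Application to stochastic linear-quadratic problems with input
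constraints}

\noindent{\bf Assumption 4.} We have $g=\frac12\la Gx,x\ra$ and
$q=\frac12\la Qx,x\ra$, and $\ell$ equals $\frac12\la Ru,u\ra$ on $U(\omega,s)$
and $+\infty$ elsewhere. The symmetric matrices $G,Q\ge0$ and $R\ge\delta I$ are
bounded, $G$ is $\sF_T$-measurable, and $Q,R$ are progressive. The sets
$U(\omega,s)$ are closed and convex, $1_U$ is a field, and $U$ has a selection
in $L^2_\mF$.

\medskip
This implies Assumption 3. Completing the square in $\mH$ gives the following
formula.

\begin{cor}\label{lq}
Under Assumptions 2 and 4, Theorem \ref{hjb} applies to Problem (LQ-IC). For
a.e. $(\omega,s,x)$,
\[
\phi(s,x)=\Pi\Big(-\mathbf R^{-1}\Big[B^\top\nabla V
+\sum_jD_j^\top\big(\nabla^2V(C_jx+\kappa_j)+\nabla\Psi_j\big)\Big]\Big),
\]
where $\mathbf R=R+\sum_jD_j^\top\nabla^2VD_j$, and $\Pi$ is the projection onto
$U(\omega,s)$ for the inner product $\la\mathbf R\,\cdot,\cdot\ra$.
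\end{cor}

The fields $\nabla^2V$ and $\nabla\Psi$ in this formula are known only to be in
$L^\infty$ and $L^2_{\rm loc}$. Nevertheless $\phi$ has one weak derivative. We
now show that the integrability of this derivative cannot be improved.

\begin{thm}\label{sharp}
For every $n\ge1$ there is an instance of Problem (LQ-IC) satisfying Assumptions
2 and 4, with $d=1$, $T=2$, constant matrices and $\rho=\kappa=0$, that has the
following property. Let $\phi'$ be any field with
$u^{0,x}=\phi'(\cdot,X^{0,x})$ for a.e. $x$. Then, for a.e.
$(\omega,s)\in\Omega\times[0,1)$, the function $\phi'(s,\cdot)$ belongs to no
$W^{1,p}_{\rm loc}$ with $p>2$. If $n\ge3$, it does not belong to
$L^\infty_{\rm loc}$.
\end{thm}

\begin{proof}
{\bf Stage 1: a martingale with small Hessian.} For $m\ge1$ put $N_m=2^{m^2}$.
Split the cube $[2^{-m},2^{1-m})^n$ into $N_m^n$ cubes $y_{mi}+[0,r_m)^n$, where
$r_m=2^{-m}/N_m$. Split $[0,1)$ into $N_m^n$ intervals
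$[t_{mi},t_{mi}+\delta_m)$, where $\delta_m=N_m^{-n}$. Let
\[
\tau_{mi}=\inf\{s\ge t_{mi}:|W_s-W_{t_{mi}}|=m\sqrt{\delta_m}\}
\wedge(t_{mi}+\delta_m).
\]
Fix a nonzero $\varphi\in C_c^\infty((0,1)^n)$ and a small $\varepsilon>0$, and
put
\[
\mathsf g_s(y)=\varepsilon\sum_{m,i}\frac{r_m^2}{m^2\sqrt{\delta_m}}\,
\varphi\Big(\frac{y-y_{mi}}{r_m}\Big)1_{[t_{mi},\tau_{mi})}(s),\qquad
\mathsf G_s(y)=\int_0^s\mathsf g_{s'}(y)\,\dif W_{s'} .
\]
The bumps have disjoint supports, and those of level $m$ contribute at most
$C\varepsilon/m$ to the $C^2$ norm of $\mathsf G_s$. Hence $\mathsf G_s$ is a
$C^2$ function supported in $[0,1]^n$, with
$\|\mathsf G_s\|_{C^2}\le C\varepsilon$.

Fix $s<1$. By Doob's inequality, no bump of level $m$ is present in
$\mathsf g_s$ with probability at most $m^{-2}$. So a.s. a bump is present for
every large $m$. On the support of such a bump,
\[
\int|\nabla^2\mathsf g_s|^p\dif y\ge c_p\,\varepsilon^pm^{-2p}2^{-mn}N_m^{n(p/2-1)},
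\qquad
\sup|\nabla\mathsf g_s|\ge c\,\varepsilon\,m^{-2}2^{-m}N_m^{n/2-1}.
\]
The first bound diverges for $p>2$, and the second for $n\ge3$.

\medskip\noindent{\bf Stage 2: the control problem.} For small $\varepsilon$,
the map $a(y)=-\frac15y-2\nabla\mathsf G_1(y)$ is a $C^1$ diffeomorphism of
$\mR^n$. Define an $\sF_1$-measurable function $l$ by
\[
l(a(y))=-\mathsf G_1(y)-5|\nabla\mathsf G_1(y)|^2 .
\]
Differentiation gives $\nabla l(a(y))=5\nabla\mathsf G_1(y)$. So $l$ is supported
in a fixed ball and $\|l\|_{C^2}\le C\varepsilon$. The function
$(1+|a|^2)^{1/2}$ is uniformly convex on that ball. Therefore
$\varsigma(a)=(1+|a|^2+2l(a))^{1/2}$ is positive and convex for small
$\varepsilon$.

Take $u=(u^1,u^2,u^3)\in\mR^n\times\mR^n\times\mR$ and
\begin{gather*}
\dif X=u^2\dif s+u^1\dif W,\qquad G=I,\quad Q=0,\quad R=I,\\
U(s)=\{u^2=0,\ u^3=0\}\quad(s<1),\qquad
U(s)=\{u^1=0,\ u^3\ge\varsigma(u^2)\}\quad(s\ge1).
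\end{gather*}
Assumptions 2 and 4 hold. Given $y\in\mR^n$, set for $s\le1$
\[
X_s=\tfrac35y+\nabla\mathsf G_s(y),\quad
Y_s=\tfrac25y-\nabla\mathsf G_s(y),\quad
u^1_s=-Z_s=\nabla\mathsf g_s(y).
\]
For $s>1$ set $u_s=(0,a(y),\varsigma(a(y)))$, $Y_s=Y_1$ and $Z_s=0$.

Then $X_2=X_1+a(y)=Y_2$. Also $2a(y)+\nabla l(a(y))+Y_1=0$, so for $s>1$ the
control minimizes $\frac12|u|^2+\la Y_1,u^2\ra$ over $U(s)$. These processes
therefore solve the Hamiltonian system from $x=\frac35y$. It follows that the
first component of $\phi'$ satisfies
\[
\phi'^{\,1}\big(s,\tfrac35y+\nabla\mathsf G_s(y)\big)=\nabla\mathsf g_s(y)
\qquad\text{for a.e. }(\omega,s,y),\ s<1 .
\]
The map $y\mapsto\frac35y+\nabla\mathsf G_s(y)$ is a bi-Lipschitz homeomorphism
of $\mR^n$, so it preserves $W^{1,p}_{\rm loc}$ and $L^\infty_{\rm loc}$. Stage 1
completes the proof.
\end{proof}

\section{Appendix}

\subsection{The proofs of the prior estimates}

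\begin{proof}[The proof of Lemma \ref{wp}]
We use the method of continuation \cite{HP,PW,Yu}. For $\alpha\in[0,1]$, the
coefficients $(\alpha\Gamma,\alpha\Phi)$ satisfy Assumption 1 with the same
constants. Add square integrable inhomogeneous terms to them. Consider two
solutions, and let $I$ be the squared $L^2$ distance between their data,
including the initial values. Let $\mathcal D_s$ be the square on the right of
\eqref{dm} along these solutions. The standard SDE estimate, the standard BSDE
estimate and It\^o's formula for $\la\hat X,\hat Y\ra$ give, respectively,
\begin{gather*}
\mE\sup|\hat X|^2\le C\Big(I+\mE\int\mathcal D\,\dif s\Big),\qquad
\|\hat\Theta\|^2\le C\big(I+\mE\sup|\hat X|^2\big),\\
\mu\,\mE\int\mathcal D\,\dif s\le CI^{1/2}\|\hat\Theta\| .
\end{gather*}
Hence $\|\hat\Theta\|^2\le CI$ uniformly in $\alpha$. The system is decoupled for
$\alpha=0$, and the contraction principle raises $\alpha$ in steps of fixed
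length. This proves unique solvability.

The same estimates with $\mE_t$ in place of $\mE$ give \eqref{stab} and
$\la\hat X_t,\hat Y_t\ra\ge0$. By continuity of paths, the first two inequalities
of \eqref{var} hold at all times. The third follows from the Lipschitz
condition. The fourth follows from \eqref{dm} and
$|\hat\sigma|^2\le2\mathcal D+2L^2|\hat X|^2$.

Put $v(t,x)=Y_t^{t,x}$. Then $|Y_s-v(s,x)|\le\Lambda|X_s-x|$ a.s. for every
solution. Applied to $\Theta^{t,x}$, this shows that $v(\cdot,x)$ is
right-continuous in probability, so it has a progressive version. Choose such
versions for rational $x$ and extend in $x$ by continuity. The same inequality
gives $Y_s=v(s,X_s)$.
\end{proof}

We record two consequences of \eqref{var}. The second order term in It\^o's
formula for $\cQ(\hat X,\hat Y)$ is
\[
\sum_j\cQ(\hat\sigma_j,\hat Z_j)\le-\epsilon_0|\hat Z|^2+C|\hat X|(|\hat X|+|\hat Z|),
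\]
and the first order terms are at most $C|\hat X|(|\hat X|+|\hat Z|)$. Therefore
\begin{equation}\label{dQ}
\text{drift of }\cQ(\hat X,\hat Y)\le-\tfrac{\epsilon_0}2|\hat Z|^2+C|\hat X|^2 .
\end{equation}
For $P\in\mathcal K$ we have
$-\la\hat\sigma,\hat Z\ra\le|\hat\sigma||\hat Z-P\hat\sigma|$ and
$|\hat Z|\le|\hat Z-P\hat\sigma|+\Lambda|\hat\sigma|$. The last inequality of
\eqref{var} and Young's inequality then give
\begin{equation}\label{trans}
|\hat Z|\le C\big(|\hat Z-P\hat\sigma|+|\hat X|\big).
\end{equation}

\begin{proof}[The proof of Lemma \ref{jac}]
The quotient $\partial Y(\partial X)^{-1}$ is the device by which Tang \cite{Ta}
solves the stochastic Riccati equation. Here it need not be symmetric, and we use
$\chi$ as a Lyapunov function.

The conditions \eqref{var} are closed and homogeneous. Hence they hold for
$(\partial X\,e,\partial Y\,e,\partial Z\,e)$ for all rational $e$, and then
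simultaneously for all $e\in\mR^n$. So does \eqref{dQ}. By \eqref{stab},
$\mE_t\sup|\partial X|^2\le C$.

Let $\tau$ be the first zero of $J$. Before $\tau$, the process $P$ is defined and
lies in $\mathcal K$. Put
\[
G_j=\partial Z_j(\partial X)^{-1},\qquad K_0=\partial b\,(\partial X)^{-1},\qquad
K_j=\partial\sigma_j(\partial X)^{-1}.
\]
Then $|K_0e|+\sum_j|K_je|\le C(|e|+|Ge|)$. Write $S=S(P)$ and
$\dif S=S_0\dif s+\sum_jS_j\dif W_j$. Since
$\cQ(\partial X\,e,\partial Y\,e)=\la S\,\partial X\,e,\partial X\,e\ra$,
inequality \eqref{dQ} reads
\[
S_0+SK_0+K_0^\top S+\sum_j\big(S_jK_j+K_j^\top S_j+K_j^\top SK_j\big)
\le-\frac{\epsilon_0}2\sum_jG_j^\top G_j+CI .
\]
Estimate the terms with $K_0$ by Young's inequality and complete the square. This
gives
\[
-S_0+\sum_jS_jS^{-1}S_j\ge\sum_j(S_j+SK_j)^\top S^{-1}(S_j+SK_j)
+\frac{\epsilon_0}4\sum_jG_j^\top G_j-CI .
\]
The left side, multiplied on both sides by $S^{-1}$, is the drift of $S^{-1}$.
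Taking traces,
\begin{equation}\label{dchi}
\text{drift of }\chi(P)\ge c|G|^2-C .
\end{equation}
Since $\chi$ is bounded, $\mE\int_t^{\tau\wedge T}|G|^2\dif s\le C$. On the other
hand,
\begin{equation}\label{logJ}
\dif\log J=\Big(\tr K_0-\frac12\sum_j\tr(K_j^2)\Big)\dif s+\sum_j\tr K_j\,\dif W_j .
\end{equation}
So $\log J$ has a finite limit at $\tau\wedge T$, and $J$ never vanishes. By
\eqref{dchi} and \eqref{logJ}, the process $\log J+\lambda\chi(P)+C_\lambda s$ is
a submartingale for all $\lambda\ge\lambda_0$, where $\lambda_0$ is a constant.

Let $(e_i)$ be the standard basis and $a_i=S(P_t)^{-1}e_i$. Then
\[
\la S(P_s)^{-1}e_i,e_i\ra\ge2\la e_i,\partial X_sa_i\ra
-\cQ(\partial X_sa_i,\partial Y_sa_i),
\]
with equality at $s=t$. By \eqref{var} and \eqref{dQ}, the right side has drift
at least $\frac{\epsilon_0}4|\partial Z\,a_i|^2-C(1+|\partial X|^2)$. Summing
over $i$,
\[
\mE_t\chi(P_s)-\chi(P_t)\ge c\,\mE_t\int_t^s|\partial Z|^2\dif s'-C(s-t).
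\]
Adding the submartingale inequality for $\lambda_0$ proves \eqref{gain} with
$\lambda=\lambda_0+1$.
\end{proof}

\begin{proof}[The proof of Lemma \ref{inj}]
We omit the superscript $t$. The main point is that, for every regular $x$ and
every integer $i_0\ge1$,
\begin{equation}\label{count}
2^{mn}\,{\rm Leb}\big\{x':2^{-i_0}\le|x'-x|\le2^{i_0},\
|X_s^{x'}-X_s^x|\le2^{-m}\big\}\to0
\end{equation}
in probability as $m\to\infty$. Fix $x$ and $i_0$, and let $P=P^x$. Hats denote
$\Theta^{x'}-\Theta^x$ for some $x'$ with $|x'-x|\ge2^{-i_0}$. A small constant
$\varepsilon$ will be fixed in Stage 3.

\medskip\noindent{\bf Stage 1: a crossing estimate.} For $i\ge i_0$, let $\tau_i$
be the first time at which $|\hat X|\le2^{-i}$, with $\tau_i=\infty$ if there is
none. On $\{\tau_i\le T\}$ put $\Upsilon=\hat Y-P_{\tau_i}\hat X$. Let $\tau_i'$
be the minimum of $T$, $\tau_i+\varepsilon^2$, and the first time after $\tau_i$
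at which
\[
|\hat X-\hat X_{\tau_i}|=2^{-i-1}\qquad\text{or}\qquad
|\Upsilon-\Upsilon_{\tau_i}|=(8\Lambda+9)\varepsilon2^{-i}.
\]
Then $\tau_i'\le\tau_{i+1}$, and $|\hat X|\le2^{1-i}$ on $[\tau_i,\tau_i']$. Set
\begin{gather*}
E_i=\{\tau_i\le T,\ |\hat X_{\tau_i'}-\hat X_{\tau_i}|=2^{-i-1}\}
\in\sF_{\tau_{i+1}\wedge T},\\
I_i=\mE_{\tau_i}\int_{\tau_i}^{\tau_i'}(|\hat X|^2+|\hat Z|^2)\,\dif s' .
\end{gather*}
The process $\Upsilon$ has martingale integrand $\hat Z-P_{\tau_i}\hat\sigma$,
and its drift is bounded by $C(|\hat X|+|\hat Z|)$. By \eqref{trans} and It\^o's
isometry,
\[
I_i\le C\varepsilon^24^{-i}+C\varepsilon^2I_i .
\]
For small $\varepsilon$ this gives
$\mE_{\tau_i}|\hat X_{\tau_i'}-\hat X_{\tau_i}|^2\le CI_i\le C\varepsilon^24^{-i}$.
Hence
\begin{equation}\label{cross}
\mP(E_i\,|\,\sF_{\tau_i\wedge T})\le C_1\varepsilon^2 .
\end{equation}

\medskip\noindent{\bf Stage 2: most scales are good.} Call a time interval
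\emph{exceptional} if its length is at least $\varepsilon^2$, or if $P$
oscillates on it by at least $\varepsilon$. Let $\Omega_N$ be the event that
$\sup(|\partial X|+|(\partial X)^{-1}|)\le N$ and that there are at most $N$
nonoverlapping exceptional intervals. By Lemma \ref{jac}, $\mP(\Omega_N)\to1$.

Fix $N$ and a finite $(\varepsilon/N)$-net $\mathcal N$ of the closed ball of
radius $2N$. Call $i$ \emph{good} if, for all $e\in\mathcal N$ and at all times,
\[
|X^{x+2^{-i}e}-X^x-2^{-i}\partial X\,e|+|Y^{x+2^{-i}e}-Y^x-2^{-i}\partial Y\,e|
\le\varepsilon2^{-i}.
\]
Since $x$ is regular, $\mP(i\text{ is good})\to1$ as $i\to\infty$. Let
$\Omega'_m$ be the event that at least $3m/4$ of the indices $0\le i<m$ are good.
By Markov's inequality, $\mP(\Omega_m')\to1$. Neither $\Omega_N$ nor $\Omega_m'$
depends on $x'$.

Suppose that $\Omega_N$ occurs and $i$ is good. At any time with
$|\hat X|\le2^{1-i}$, there is $e\in\mathcal N$ with
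$|\hat X-2^{-i}\partial X\,e|\le\varepsilon2^{-i}$. Then
$|X^{x'}-X^{x+2^{-i}e}|\le2\varepsilon2^{-i}$, so
$|Y^{x'}-Y^{x+2^{-i}e}|\le2\Lambda\varepsilon2^{-i}$ by \eqref{var}. Since
$\partial Y=P\,\partial X$, we obtain
\begin{equation}\label{flat}
|\hat Y-P\hat X|\le(3\Lambda+1)\varepsilon2^{-i}.
\end{equation}

\medskip\noindent{\bf Stage 3: proof of \eqref{count}.} Suppose in addition that
$\tau_{i+1}\le T$ and that $[\tau_i,\tau_{i+1}]$ is not exceptional. By
\eqref{flat}, $|\Upsilon|\le(3\Lambda+3)\varepsilon2^{-i}$ on
$[\tau_i,\tau_i']$. So neither the threshold for $\Upsilon$ nor the time
$\tau_i+\varepsilon^2$ is reached, and $E_i$ occurs.

Consequently, on $\Omega_N\cap\Omega_m'\cap\{\tau_m\le T\}$, at least
$3m/4-i_0-N$ of the events $E_i$ with $i_0\le i<m$ occur. This number is at least
$m/2$ for large $m$. By \eqref{cross} and a union bound over sets of indices,
\[
\mP\big(\Omega_N\cap\Omega_m'\cap\{\tau_m\le T\}\big)
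\le2^m(C_1\varepsilon^2)^{m/2}\le2^{-(n+1)m},
\]
where we now fix $\varepsilon$ so that the last inequality holds. Integrate in
$x'$, and let $m\to\infty$ and then $N\to\infty$. This proves \eqref{count}.

\medskip\noindent{\bf Stage 4: change of variables.} By Fubini's theorem, the
lower limit of the quantity in \eqref{count} is zero for a.e. $(\omega,x)$ and
all $i_0$. Almost surely, the map $F:x\mapsto X_s^x$ is in $H^1_{\rm loc}$, with
$\det\nabla F=J_s>0$ a.e. By $C^1$ approximation and the inverse function
theorem, $\mR^n$ is, up to a null set, a countable disjoint union of compact sets
on each of which $(F,\nabla F)$ agrees with a $C^1$ diffeomorphism and its
gradient.

Suppose that the images of two of these sets overlap in positive measure. The two
sets are bounded and at positive distance from each other. So the lower limit in
\eqref{count} is positive, for some $i_0$, at every point of the first set that
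is mapped to a density point of the overlap. Such points have positive measure,
which is a contradiction.

The images are therefore essentially disjoint, and \eqref{area} holds with
$O^t_s$ equal to their union. The chain rule holds on each piece, because weak
gradients agree a.e. on the set where two Sobolev functions agree.
\end{proof}

By \eqref{area}, $1_{O^t_s}$ is the density of a measure that depends
progressively on $(\omega,s)$. We may therefore choose it as a field.

\begin{proof}[The proof of Lemma \ref{mono}]
For regular $x$ put
$\mathsf q_s=r^2+\cQ(X_s^{t,x}-\bar X_s,Y_s^{t,x}-\bar Y_s)$. By \eqref{dQ}, the
process $e^{-Cs}\mathsf q_s+c\int_t^s|Z^{t,x}-\bar Z|^2\dif s'$ is a
supermartingale. So $-\log\mathsf q_s+Cs$ is a submartingale. Since
$-\log a\ge1-a$, also
\[
-\mE_t\log\frac{\mathsf q_s}{\mathsf q_t}
\ge\frac c{\mathsf q_t}\,\mE_t\int_t^s|Z^{t,x}-\bar Z|^2\dif s'-C(s-t).
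\]
Put
\[
\cU^x_s=e^{C_*s}\,r^n\,\mathsf q_s^{-n}\,e^{\lambda\chi(P_s)}J_s .
\]
For large $C_*$, Lemma \ref{jac} shows that $\log\cU^x$ is a submartingale. By
Jensen's inequality and \eqref{gain},
\[
\mE_t\,\cU_s^x\ge\cU_t^x\Big(1+c\,\mE_t\int_t^s\Big(|\partial Z^{t,x}|^2
+\frac{|Z^{t,x}-\bar Z|^2}{\mathsf q_t}\Big)\dif s'\Big).
\]
Now $\cU_t^x=e^{C_*t}\cW(t,x)$ a.e., and Lemma \ref{inj} gives
$\int\cU_s^x\dif x=e^{C_*s}\int_{O^t_s}\cW(s,y)\dif y$. Integration in
$(\omega,x)$ proves \eqref{tele}.
\end{proof}

The proof also shows that
\begin{equation}\label{ui}
\mE\int\cU_T^x\,\dif x\le C,\qquad\text{and $\cU^x$ is a submartingale for a.e. }x.
\end{equation}

\subsection{The proof of Theorem \ref{main}}

Let $h_m=2^{-m}T$, and let $[s]=[s]_m$ be the largest multiple of $h_m$ that does
not exceed $s$.

\medskip\noindent{\bf Stage 1: construction of $\zeta$.} Put
$\zeta^m(s,x)=Z_s^{[s],x}$. Let $\bar\Theta$ be any solution on $[t_0,T]$, and let
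$t_0^m$ be the first grid point in $[t_0,T]$. On $\mB_{2r}(\bar X_t)$ we have
$\cW(t,\cdot)\ge cr^{-n}$ and $\mathsf q(t,\cdot)\le Cr^2$. Sum \eqref{tele} over
the grid. The right sides telescope, so
\begin{equation}\label{disc}
\mE\int_{t_0^m}^T\frac1{r^n}\int_{\mB_{2r}(\bar X_{[s]})}
\Big(|\nabla\zeta^m|^2+\frac{|\zeta^m-\bar Z_s|^2}{r^2}\Big)\dif x\,\dif s\le C .
\end{equation}

First take $\bar\Theta=\Theta^{0,0}$ and $r=R\in\mathbb N$, and let $T_R$ be the
exit time of $X^{0,0}$ from $\mB_R$. By \eqref{disc}, the sequence $\zeta^m$ is
bounded in $L^2(\{s\le T_R\};H^1(\mB_R))$. A diagonal subsequence converges
weakly in all these spaces to a field $\zeta\in\sH^1$.

Now let $\bar\Theta$ and $r$ be arbitrary. The indicator of the set
$\{s\ge t_0^m,\ |\bar X_s-\bar X_{[s]}|<r\}$ tends to one a.e. on
$\Omega\times[t_0,T]$, so multiplying by it does not change weak limits there. On
this set $\mB_r(\bar X_s)\subset\mB_{2r}(\bar X_{[s]})$. Apply weak lower
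semicontinuity to \eqref{disc} on $\{s\le T_R\}\times\mB_R$, and let
$R\to\infty$. This proves \eqref{morrey}.

Replace $\zeta(s,x)$ by the limit as $r\to0$ of its averages over $\mB_r(x)$ where
this limit exists, and by zero elsewhere. This changes $\zeta$ only on a null
set. By \eqref{morrey}, every solution satisfies
\[
\sum_{i\ge0}2^{in}\int_{\mB_{2^{-i}}(X_s)}|\zeta(s,x)-Z_s|^2\dif x<\infty
\qquad\text{for a.e. }(\omega,s).
\]
Hence $Z_s=\zeta(s,X_s)$ a.e.

For the rest of the proof take $\bar\Theta=\Theta^{0,0}$ and $r=1$. The function
$\cE$ is bounded and nondecreasing, so \eqref{tele} gives
\begin{equation}\label{holes}
\mE\int_0^T\int_{\mR^n\setminus O_s^{[s]}}\cW(s,y)\,\dif y\,\dif s
\le\int_0^T\big(\cE(s)-\cE([s])\big)\dif s\le Ch_m .
\end{equation}
If another field represents $Z$, then by \eqref{area} it agrees with $\zeta$ a.e.
on $O_s^{[s]}$ for every $m$. By \eqref{holes} it agrees with $\zeta$ a.e. This
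proves (i).

\medskip\noindent{\bf Stage 2: a transport identity.} The fields $\bff,\bb,\bs$
belong to $\sH^1$, since $\Gamma$ is Lipschitz. By (i) and Lemma \ref{inj}, the
matrices in \eqref{logJ} are $K_0=\nabla\bb(s,X_s)$ and $K_j=\nabla\bs_j(s,X_s)$
for a.e. $(\omega,s,x)$. For $\varphi\in C_c^\infty$ put
\begin{multline*}
\mathcal M\varphi=\dv(\varphi\bb)+\sum_j\Big(\tfrac12\nabla^2\varphi[\bs_j,\bs_j]
+\la\nabla\varphi,\bs_j\ra\dv\bs_j\\
+\tfrac12\varphi\big((\dv\bs_j)^2-\tr((\nabla\bs_j)^2)\big)\Big).
\end{multline*}
A direct computation for smooth $\bs$, followed by approximation in $H^1$, shows
that
\begin{equation}\label{null}
\mathcal M\varphi=\dv\Big(\varphi\bb+\frac12\sum_j\big(\bs_j\dv(\varphi\bs_j)
-\varphi\,(\nabla\bs_j)\bs_j\big)\Big).
\end{equation}

Let $(w,w_0,w_j)$ be either $(1,0,0)$ or $(v,\bff,\zeta_j)$. For fixed $t$ and
a.e. $x$, It\^o's formula along $X=X^{t,x}$ gives
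\begin{equation}\label{lag}
\dif\big[w(s,X_s)\varphi(X_s)J_s\big]
=J_s\Big(a_0(s,X_s)\dif s+\sum_ja_j(s,X_s)\dif W_j\Big),
\end{equation}
where $v(s,X_s)$ is read as $Y_s$, and
\[
a_0=w_0\varphi+\sum_jw_j\dv(\varphi\bs_j)+w\,\mathcal M\varphi,\qquad
a_j=w_j\varphi+w\dv(\varphi\bs_j).
\]
These fields vanish outside the support of $\varphi$. Since
$|v(s,x)|\le|\bar Y_s|+\Lambda|x-\bar X_s|$, we have $a_0\in L^1$ and
$a_j\in L^2$ on $[0,T]\times\mR^n$ a.s.

Stop \eqref{lag} at the first time $\tau_N^x$ at which $J=N$, and integrate over
$|x|\le N$. The stochastic Fubini theorem \cite{Pr} applies, because by
\eqref{area}
\[
\iint1_{s\le\tau^x_N}J_s^2|a_j(s,X_s)|^2\dif x\,\dif s\le N\|a_j\|^2_{L^2}<\infty
\quad\text{a.s.}
\]
As $N\to\infty$, the integrals on the right converge in probability, by
\eqref{area} and dominated convergence. On the left, the stopped trajectories
contribute at most a finite random constant times
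$\int1_{\tau_N^x\le T}\,\cU^x_{\tau_N^x}\dif x$. By \eqref{ui}, the expectation of
this integral is at most $\mE\int1_{\tau_N^x\le T}\,\cU_T^x\dif x$, which tends to
zero. Therefore
\begin{multline}\label{eul}
\int_{O_s^t}w(s,y)\varphi\,\dif y-\int_{\mR^n}w(t,y)\varphi\,\dif y\\
=\int_t^s\int_{O_{s'}^t}a_0\,\dif y\,\dif s'
+\sum_j\int_t^s\int_{O_{s'}^t}a_j\,\dif y\,\dif W_j(s').
\end{multline}

\medskip\noindent{\bf Stage 3: proof of (ii).} Fix a dyadic time $s$, and sum
\eqref{eul} over the grid intervals $[t_i,t_{i+1}]\subset[0,s]$. By
\eqref{holes}, the right sides converge in probability, as $m\to\infty$, to the
same integrals over $[0,s]\times\mR^n$. The left sides add up to
\[
\int\big(w(s,y)-w(0,y)\big)\varphi\,\dif y
-\sum_i\int_{\mR^n\setminus O^{t_i}_{t_{i+1}}}w(t_{i+1},y)\varphi\,\dif y .
\]
For $w=1$, the fields $a_0$ and $a_j$ have zero integral in space, by
\eqref{null}. So the last sum tends to zero in probability. Taking
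$\varphi\ge0$ equal to one on a given ball shows that, within this ball, the
measures of the complements of the sets $O^{t_i}_{t_{i+1}}$ have a sum that tends
to zero. Since $v$ is locally bounded, the last sum tends to zero for $w=v$ as
well. Thus, for $w=v$,
\[
\int\big(v(s,y)-v(0,y)\big)\varphi\,\dif y
=\int_0^s\int a_0\,\dif y\,\dif s'+\sum_j\int_0^s\int a_j\,\dif y\,\dif W_j .
\]
Integration by parts, using \eqref{null}, gives
\[
\int a_j\,\dif y=\int\psi_j\varphi\,\dif y,\qquad
\int a_0\,\dif y=\la\bff-\nabla v\,\bb-\mathcal A,\varphi\ra .
\]
This is \eqref{bspde} at dyadic times.

The right side is continuous in $s$, and the functions $v(s,\cdot)$ are locally
bounded and uniformly Lipschitz. Using a countable dense family of test functions
and the Arzel\`a-Ascoli theorem, $v$ extends from dyadic times to a continuous
field. By right-continuity in probability, this field is a version of $v$. This
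proves (ii).

\medskip\noindent{\bf Stage 4: proof of (iii).} By (i) and \eqref{area},
$(X^{t,x})_x$ is a regular flow with $\varrho=\inf_sJ_s^{t,x}$. For uniqueness we
use the maximal function argument of Crippa and De Lellis \cite{CD}; see
\cite{Zh} for its stochastic form.

Let $\tilde X$ be any regular flow. For a.e. $(\omega,x)$, its trajectory spends
no time in the null set excluded in \eqref{max}. Moreover, for every $R$,
\[
\int_t^T1_{|\tilde X^x_s|<R}\,\big(M_R\bb+M_R\bs\big)^2(s,\tilde X_s^x)\,\dif s<\infty,
\]
because the integral of this quantity against $\varrho\,\dif x$ is finite. The
same holds for $X^{t,x}$.

By \eqref{max}, for a.e. $x$ the drift and the diffusion coefficient of
$\tilde X^x-X^{t,x}$ are bounded by $k_s|\tilde X^x_s-X^{t,x}_s|$, where $k$ is
progressive and $\int_t^Tk_s^2\dif s<\infty$ a.s. Hence
\[
\exp\Big(-C\int_t^s(1+k^2)\dif s'\Big)\,|\tilde X_s^x-X_s^{t,x}|^2
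\]
is a nonnegative local supermartingale that starts at zero. It vanishes
identically, which proves (iii). \qed

\begin{thebibliography}{99}

\bibitem{BL} Y. Benyamini, J. Lindenstrauss, \emph{Geometric Nonlinear Functional
Analysis}, Vol. 1, Amer. Math. Soc., 2000.

\bibitem{Bi} J.-M. Bismut, Linear quadratic optimal stochastic control with random
coefficients, \emph{SIAM J. Control Optim.} 14 (1976), 419--444.

\bibitem{CD} G. Crippa, C. De Lellis, Estimates and regularity results for the
DiPerna-Lions flow, \emph{J. Reine Angew. Math.} 616 (2008), 15--46.

\bibitem{DZ} G. Da Prato, J. Zabczyk, \emph{Stochastic Equations in Infinite
Dimensions}, 2nd ed., Cambridge Univ. Press, 2014.

\bibitem{DTZ} K. Du, S. Tang, Q. Zhang, $W^{m,p}$-solution $(p\ge2)$ of linear
degenerate backward stochastic partial differential equations in the whole space,
\emph{J. Differential Equations} 254 (2013), 2877--2904.

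\bibitem{EG} L. C. Evans, R. F. Gariepy, \emph{Measure Theory and Fine Properties
of Functions}, CRC Press, 1992.

\bibitem{FI} A. Fromm, P. Imkeller, Existence, uniqueness and regularity of
decoupling fields to multidimensional fully coupled FBSDEs, arXiv:1310.0499.

\bibitem{GHZ} X. Guo, A. Hu, Y. Zhang, Reinforcement learning for linear-convex
models with jumps via stability analysis of feedback controls, arXiv:2104.09311.

\bibitem{HP} Y. Hu, S. Peng, Solution of forward-backward stochastic differential
equations, \emph{Probab. Theory Related Fields} 103 (1995), 273--283.

\bibitem{HZ} Y. Hu, X. Y. Zhou, Constrained stochastic LQ control with random
coefficients, and application to portfolio selection, \emph{SIAM J. Control
Optim.} 44 (2005), 444--466.

\bibitem{Je} R. Jensen, The maximum principle for viscosity solutions of fully
nonlinear second order partial differential equations, \emph{Arch. Rational Mech.
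Anal.} 101 (1988), 1--27.

\bibitem{LY} J. Li, Z. Yu, Classical solution to second-order
Hamilton-Jacobi-Bellman equation and optimal feedback control for linear-convex
problem, arXiv:2512.16291.

\bibitem{LNWY} Liu, Niu, Wang, Yu (2026), on FBSDEs with nonlinear
domination-monotonicity conditions, as cited and described in \cite{Wu}.

\bibitem{MWZZ} J. Ma, Z. Wu, D. Zhang, J. Zhang, On well-posedness of
forward-backward SDEs: a unified approach, \emph{Ann. Appl. Probab.} 25 (2015),
2168--2214.

\bibitem{MYZ} J. Ma, H. Yin, J. Zhang, On non-Markovian forward-backward SDEs and
backward stochastic PDEs, \emph{Stochastic Process. Appl.} 122 (2012), 3980--4004.

\bibitem{Pe} S. Peng, Stochastic Hamilton-Jacobi-Bellman equations, \emph{SIAM J.
Control Optim.} 30 (1992), 284--304.

\bibitem{PW} S. Peng, Z. Wu, Fully coupled forward-backward stochastic
differential equations and applications to optimal control, \emph{SIAM J. Control
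Optim.} 37 (1999), 825--843.

\bibitem{Pr} P. Protter, \emph{Stochastic Integration and Differential Equations},
2nd ed., Springer, 2004.

\bibitem{Q1} J. Qiu, Weak solution for a class of fully nonlinear stochastic
Hamilton-Jacobi-Bellman equations, \emph{Stochastic Process. Appl.} 127 (2017),
1926--1959.

\bibitem{Q2} J. Qiu, Viscosity solutions of stochastic Hamilton-Jacobi-Bellman
equations, \emph{SIAM J. Control Optim.} 56 (2018), 3708--3730.

\bibitem{Int} Stochastic linear-quadratic control with interval constraints,
preprint, arXiv:2612.12381.

\bibitem{Ta} S. Tang, General linear quadratic optimal stochastic control problems
with random coefficients: linear stochastic Hamilton systems and backward
stochastic Riccati equations, \emph{SIAM J. Control Optim.} 42 (2003), 53--75.

\bibitem{Wu} H. Wu, Extended MF-FBSDEs with nonlinear domination-monotonicity
conditions and stochastic optimal controls of linear system with quadruple
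controls, arXiv:2605.09374.

\bibitem{Yu} Z. Yu, On forward-backward stochastic differential equations in a
domination-monotonicity framework, \emph{Appl. Math. Optim.} 85 (2022), Paper
No. 5.

\bibitem{Zh} X. Zhang, Stochastic flows of SDEs with irregular coefficients and
stochastic transport equations, \emph{Bull. Sci. Math.} 134 (2010), 340--378.

\end{thebibliography}
\end{document}
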